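# HOW OFTEN CAN TEMPERATURE REORDER A QUANTAL RESPONSE LEADERBOARD?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A leaderboard based on quantal response equilibrium (QRE) depends on a temperature, which moves it between average win rate and a maximal lottery. We ask how often the ranking of one fixed tournament on $M$ models can change along the way. If arbitrarily small leads count, first place can change hands $2^{M-3}$ times, and exponentially often even when the tournament has no cycle. If only leads of at least $\gamma$ count, each change consumes entropy, of which at most $\log M$ is available. We prove that the worst-case number of pairwise reversals is $\Theta(\log M/\gamma^2)$ for small $\gamma$ and $M\ge\gamma^{-3}$. First place is almost quadratically more stable: it changes $O(\sqrt{\log M\log\log M}/\gamma)$ times. This order, including the iterated logarithm, is attained when $\log^2(1/\gamma)\le\log M\le1/\gamma$. The upper bounds cover all positive temperatures and require no assumption on the tournament.

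## 1 INTRODUCTION

Preference leaderboards turn pairwise win rates into a ranking. Anonymous (2026) proposes to score each model against the QRE of the game defined by these win rates, and proves stability and social-choice guarantees at a fixed temperature $\tau$. That paper names the dependence on $\tau$ as a main limitation. In one of its experiments, the leader changes near $\tau=1.982$ while every comparison stays fixed.

A single crossing would be easy to interpret: one model is better on average, and the other is better against strong opponents. Repeated crossings would defeat this reading, and agreement at two temperatures would say little about those in between. We therefore ask: *How many times can the temperature alone reorder a leaderboard?*

The stability theorem of Anonymous (2026, Theorem 3) gives a partial answer. After rescaling, it shows that the equilibria at temperatures $\tau$ and $\sigma$ are within $|1/\tau-1/\sigma|$ in $\ell_1$. This allows at most $1/(\gamma\tau_{\min})$ reversals of size $\gamma$ above a temperature $\tau_{\min}$. The bound diverges as QRE approaches the maximal lottery, where its social-choice guarantees are strongest.

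Our contributions are: **(i) Reversals anywhere in the ranking.** An entropy identity limits the number of reversals to $2\log M/\gamma^2$ over all temperatures, and this order is optimal (Section 3). **(ii) Changes of leader.** A much smaller bound holds at the top. We match it for $M$ between quasi-polynomial and exponential in $1/\gamma$, and up to a factor $\sqrt{\log\log M}$ for polynomial $M$ (Section 4). **(iii) Rankings without a margin.** Every finite sequence of top-$n$ rankings occurs in some tournament, and each additional model can double the number of leader changes (Section 5).

### 1.1 Related Work

**Equilibrium paths and ratings.** McKelvey & Palfrey (1995) introduced the logit QRE path, and Turocy (2005) showed how to trace it. Liu et al. (2025) follow such a path to rate language models. Haile et al. (2008) show that QRE can rationalize any behavior when the noise distribution is unrestricted. Here the noise is logit and only its scale varies. In voting theory, Saari (1992) counts the rankings that one profile yields as a positional rule varies. We know of no earlier count of this kind for QRE.

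**Entropy and regularization.** The two short identities we start from use the antisymmetry argument familiar from regularized games (Cen et al., 2021; Sokota et al., 2023). The resulting inequality (3) has the form of the Pythagorean inequality of Csiszár (1975). Its Hilbert-space analogue goes back to Halpern (1967), and Kohlenbach (2011) extracts quantitative bounds from that argument. The upper bound in Theorem 1 adapts this idea. Our main work lies in the stronger bound for leaders and in the matching constructions.

**Complexity of solution paths.** SVM and Lasso paths can have exponentially many pieces (Gärtner et al., 2012; Mairal & Yu, 2012). Like Mairal and Yu, we obtain exponential growth by adding one variable at a time. Bolte & Pauwels (2022), extending an example of Torralba, construct Tikhonov paths of infinite length by interpolation. Our constructions also choose the path first. They must additionally fit it with a bounded antisymmetric matrix on a limited number of models.

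## 2 PROBLEM SETTING AND BACKGROUND

**Setup.** A *tournament* is an antisymmetric margin matrix $A\in[-1,1]^{M\times M}$. At temperature $\tau>0$, its QRE lottery and scores satisfy

$$p^\tau=\operatorname{softmax}(Ap^\tau/\tau),\qquad s^\tau=Ap^\tau=\tau\big(\log p^\tau+H(p^\tau)\mathbf 1\big),\tag{1}$$

where $H$ is entropy and logarithms are natural. The lottery exists, is unique, and is continuous in $(A,\tau)$ (Anonymous, 2026, Appendices C.1–C.2). By (1), scores and probabilities induce the same ranking.

These definitions apply to any antisymmetric matrix. Multiplying both the matrix and the temperature by $\alpha>0$ preserves the lottery and multiplies the scores by $\alpha$.

**Counting changes.** Consider temperatures $\tau_0>\dots>\tau_T$ and a margin $\gamma\in(0,1]$.

- They exhibit $T$ *$\gamma$-reversals* if, for each $k\ge1$, some pair has $s_i-s_j\ge\gamma$ at $\tau_{k-1}$ and $s_i-s_j\le-\gamma$ at $\tau_k$. The pair may depend on $k$.
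- They exhibit $T$ *leader changes* if each has a unique top model and consecutive top models differ.
- These are *$\gamma$-leader changes* if every top model leads all others by at least $\gamma$ in score.

Let $\mathrm{Rev}(M,\gamma)$ and $\mathrm{Lead}(M,\gamma)$ be the largest numbers of $\gamma$-reversals and $\gamma$-leader changes over tournaments with at most $M$ models. Constants $c,C>0$, and those hidden in $O(\cdot)$ and $\asymp$, are absolute.

## 3 COUNTING REVERSALS

Cooling never increases the entropy of the opponent pool, and the decrease controls how far the pool moves.

**Proposition 1 (Entropy budget).** *For $\tau>\sigma$, $p=p^\tau$ and $q=p^\sigma$,*

$$H(p)-H(q)=\frac{\tau\,\mathrm{KL}(q\|p)+\sigma\,\mathrm{KL}(p\|q)}{\tau-\sigma}\ \ge\ \frac{\tau+\sigma}{2(\tau-\sigma)}\|p-q\|_1^2.\tag{2}$$

*In particular,*

$$H(p)\ge H(q)+\mathrm{KL}(q\|p).\tag{3}$$

A $\gamma$-reversal requires $\|p-q\|_1\ge\gamma$, so it costs at least $\gamma^2/2$. Some tournaments spend a constant fraction of the whole budget this way.

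**Theorem 1 (Number of reversals).** *For all $M$ and $\gamma$, $\mathrm{Rev}(M,\gamma)\le2\log M/\gamma^2$. For sufficiently small $\gamma$ and $M\ge\gamma^{-3}$,*

$$\mathrm{Rev}(M,\gamma)\ge\frac{\log M}{120\,\gamma^2},$$

*and a single pair of models accounts for all these reversals.*

Proofs are in Appendices A and B.

**Certifying a temperature range.** By (2), at every temperature in $[\sigma,\tau]$, each score differs from its value at $\tau$ by at most

$$\sqrt{2\,\frac{\tau-\sigma}{\tau+\sigma}\,\big(H(p^\tau)-H(p^\sigma)\big)}.$$

A lead of more than twice this amount therefore holds on the whole interval. Checking this takes only the two endpoint equilibria.

## 4 COUNTING CHANGES OF LEADER

The pair constructed for Theorem 1 has negative scores, so it is never at the top. A contest for first place is more constrained.

**Theorem 2 (Number of leader changes).** (i) *For all $M\ge3$ and $\gamma$,*

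$$\mathrm{Lead}(M,\gamma)\le\frac C\gamma\sqrt{\log M\cdot\log\log M}.$$

(ii) *For sufficiently small $\gamma$ and $\gamma^{-C}\le M\le e^{1/\gamma}$,*

$$\mathrm{Lead}(M,\gamma)\ge\frac c\gamma\sqrt{\log M\cdot\log\frac{\log M}{\log(1/\gamma)}},$$

*with the same two models alternating in first place. Consequently, for sufficiently small $\gamma$,*

$$\mathrm{Lead}(M,\gamma)=\Theta\!\left(\frac{\sqrt{\log M\log\log M}}{\gamma}\right)\qquad\text{whenever }\ \log^2(1/\gamma)\le\log M\le1/\gamma.$$

**Source of the iterated logarithm.** Below temperature $\gamma/(2\log M)$, a clear leader holds so much mass that (3) prevents a clear replacement. Above temperature $\gamma$, the scores have too little curvature to alternate more than $O(\sqrt{\log M}/\gamma)$ times. The remaining window has logarithmic length $\log(2\log M)$. Within it, (2) charges more for a change the faster it happens, and Cauchy–Schwarz gives the bound (Appendix C).

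The lower bound spreads the entropy over a window of comparable logarithmic length. It prescribes an oscillating path and uses a fixed-point argument to add models that make this path approximately an equilibrium path (Appendix D).

## 5 RANKINGS WITHOUT A MARGIN

Without a minimum lead, the path can be far more complicated.

**Theorem 3 (Universality and exponential growth).**

(i) *Any $T+1$ strict orders of $n$ models occur, in sequence, as the top $n$ positions of one tournament on $3n+T+1$ models as the temperature decreases.*

(ii) *For every $M\ge3$, some tournament on $M$ models has at least $2^{M-3}$ leader changes.*

(iii) *For every $M$ divisible by three, some tournament on $M$ models has a strict linear order as its majority relation, yet first place passes between its Condorcet winner and one rival at least $2^{M/3-1}$ times.*

Part (i) is proved in Appendix B, and the others in Appendix E. Under an exact Bradley–Terry model, the rows of $A$ are ordered entrywise, so temperature has no effect on the ranking. Part (iii) shows that transitivity alone gives no such protection.

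## 6 CONCLUSION

Temperature can reorder a QRE leaderboard exponentially often. Entropy limits the number of substantial changes, and first place obeys a stronger limit than the rest of the ranking. Our lower bounds are worst-case constructions and make no claim about observed leaderboards. Three questions remain open. For $M$ polynomial in $1/\gamma$, the bounds of Theorem 2 differ by a factor of order $\sqrt{\log\log M}$. We have not determined either count outside the stated ranges of $M$. We also do not know whether the number of leader changes without a margin is always $2^{O(M)}$.

## A SHARED IDENTITIES

*Proof of Proposition 1.* Pair (1) at temperature $\tau$ with $q$, and at temperature $\sigma$ with $p$:

$$q^\top Ap=\tau\big(H(p)-H(q)-\mathrm{KL}(q\|p)\big),\qquad p^\top Aq=\sigma\big(H(q)-H(p)-\mathrm{KL}(p\|q)\big).$$

The left sides sum to zero, which gives the identity and (3). Pinsker's inequality gives the bound in (2). □

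**Lemma 1 (Verifying an approximate equilibrium).** *Let $B$ be antisymmetric, $x$ a lottery, $a\in\mathbb R$, and $w_i=\exp(((Bx)_i-a)/\tau)$. If $w\ge x$ and $\sum_iw_i\le1+\varepsilon$, then $\|x-p^\tau(B)\|_1\le\sqrt{2\varepsilon}$.*

*Proof.* Put $p=p^\tau(B)$ and $r=w/\sum_iw_i$. Then

$$\mathrm{KL}(x\|r)-\mathrm{KL}(x\|p)-\mathrm{KL}(p\|r)=(x-p)^\top(\log p-\log r)=\tfrac1\tau(x-p)^\top B(p-x)=0.$$

Thus $\mathrm{KL}(x\|p)\le\mathrm{KL}(x\|r)\le\log\sum_iw_i\le\varepsilon$. Apply Pinsker's inequality. □

**Insertion.** Suppose we add entrants whose scores against the old equilibrium $p$ are $v_1,v_2,\dots$. Taking $x=(p,0)$ and $a=\tau H(p)\ge0$ shows that the new equilibrium $p'$ satisfies

$$\|p'-(p,0)\|_1^2\le2\sum_je^{v_j/\tau}.\tag{4}$$

## B REVERSALS AND UNIVERSALITY

**Lemma 2 (Interpolation).** *Let $q_0,\dots,q_T$ be positive lotteries on $N$ models with $(q_l-q_k)^\top\log q_k>0$ for all $k<l$. For every $\varepsilon>0$, there are temperatures $\tau_0>\dots>\tau_T$ and a tournament on $N+T+1$ models with $\|p^{\tau_k}-(q_k,0)\|_1\le\varepsilon$ for all $k$.*

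*Proof.* **Step 1 (choose temperatures).** Take $\tau_k=\alpha^k$, with $\alpha\in(0,1)$ so small that

$$G_{kl}=\tau_k(q_l-q_k)^\top\log q_k+\tau_l(q_k-q_l)^\top\log q_l>0\qquad(k\ne l).$$

**Step 2 (prescribe scores).** Add models $g_0,\dots,g_T$. Let $x_k$ put mass $(1-\eta)q_k$ on the original models and mass $\eta$ on $g_k$. On the support of $x_k$, set $z_k=\tau_k(\log x_k+H(x_k)\mathbf 1)$. Let $\zeta_k$ be the restriction of $z_k$ to the original models, and complete $z_k$ by

$$z_k(g_l)=-\frac{1-\eta}{2\eta}\big(q_l^\top\zeta_k+q_k^\top\zeta_l\big)\qquad(l\ne k).$$

Then $x_k^\top z_l+x_l^\top z_k=0$ for all $k,l$. As $\eta\downarrow0$, the expression in parentheses tends to $G_{kl}$, so $z_k(g_l)\to-\infty$.

**Step 3 (fit the matrix).** Let $X$ and $Z$ have columns $x_k$ and $z_k$. The columns of $X$ are independent, so it has a left inverse $Y$. Since $Z^\top X$ is antisymmetric, so is

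$$B=ZY-Y^\top Z^\top+Y^\top(Z^\top X)Y,$$

and $BX=Z$. Lemma 1 with $a=\tau_kH(x_k)$ gives $\|p^{\tau_k}(B)-x_k\|_1\to0$ as $\eta\downarrow0$. Fix a small $\eta$, then rescale $B$ and the temperatures together. □

We apply the lemma as follows. For positive lotteries $u_0,\dots,u_T$ on $n$ models, define lotteries on $n+K$ models by

$$q_k=\Big(y_ku_k,\ \frac{1-y_k}K\mathbf 1_K\Big),\qquad y_k=\frac12+\frac k{4T}.$$

For $K\ge n$ and $k<l$,

$$\begin{aligned}(q_l-q_k)^\top\log q_k&=(y_l-y_k)\Big(\log\frac{Ky_k}{1-y_k}-H(u_k)\Big)+y_l(u_l-u_k)^\top\log u_k\\&\ge\frac{\log(K/n)}{4T}-\big|(u_l-u_k)^\top\log u_k\big|.\end{aligned}\tag{5}$$

*Proof of Theorem 3(i).* Take $K=2n$. Choose each $u_k$ with the required strict order, and so close to uniform that (5) is positive and all its entries exceed $1/(2n)$. The first $n$ coordinates of $q_k$ are then its largest. Apply Lemma 2 with small $\varepsilon$. □

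*Proof of Theorem 1.* **Step 1 (upper bound).** The difference of two rows of $A$ has entries in $[-2,2]$. A $\gamma$-reversal changes a score gap by at least $2\gamma$, so it moves the lottery by at least $\gamma$ in $\ell_1$. Summing (2) gives $T\gamma^2/2\le\log M$.

**Step 2 (an oscillating pool).** Set $T=\lceil\log M/(120\gamma^2)\rceil$, $K=M-T-5$, $n=2$, $\delta=3\gamma$, and

$$u_k=\tfrac12\big(1+(-1)^k\delta,\ 1-(-1)^k\delta\big).$$

For small $\gamma$, the assumption $M\ge\gamma^{-3}$ gives $K\ge M/2$. The last term of (5) is at most $\delta\log\frac{1+\delta}{1-\delta}\le3\delta^2=27\gamma^2$, which is less than $\log(K/2)/(4T)$. Lemma 2 therefore yields a tournament $B$ on $M-2$ models with

$$1.4\gamma\le(-1)^k(p_1^{\tau_k}-p_2^{\tau_k})\le\tfrac12.$$

**Step 3 (transfer to scores).** Multiply $B$ and the temperatures by a small $\alpha$. Insert two models that tie each other and have margin vectors $-\frac12\mathbf 1\pm\frac12(e_1-e_2)$ against the incumbents. Their scores against each old equilibrium are at most $-1/4$. By (4), their effect on the lottery vanishes as $\alpha\downarrow0$. Their score gap is $p'_1-p'_2$, so they undergo $T$ $\gamma$-reversals. □

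## C LEADER CHANGES: THE UPPER BOUND

*Proof of Theorem 2(i).* Fix a sequence of $\gamma$-leader changes. We count its temperatures in three ranges.

**Step 1 (low temperatures).** At most one lies below $\gamma/(2\log M)$. Otherwise, take two consecutive ones $\tau>\sigma$, with lotteries $p,q$, and let $j$ lead at $\sigma$. Since $j$ trails by $\gamma$ at $\tau$, we have $p_j\le e^{-\gamma/\tau}<M^{-2}$. Likewise $q_i<M^{-2}$ for all $i\ne j$, so $q_j\ge1/2$. Hence $-q^\top\log p>\log M$. But (3) says that $-q^\top\log p\le H(p)\le\log M$.

**Step 2 (intermediate temperatures).** Suppose $r$ changes occur within $[\gamma/(2\log M),\gamma]$. Let $\ell_k$ be the logarithms of the successive temperature ratios. Since $\coth(\ell/2)\ge2/\ell$, inequality (2) charges at least $\gamma^2/\ell_k$ for change $k$. By Cauchy–Schwarz,

$$\log M\ge\gamma^2\sum_k\frac1{\ell_k}\ge\frac{\gamma^2r^2}{\log(2\log M)}.$$

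So $r\le\sqrt{\log M\log(2\log M)}/\gamma$.

**Step 3 (entropy controls curvature).** Parametrize by $\beta=1/\tau$, and write $\|u\|_p^2=\sum_ip_iu_i^2$. If $p^\top u=0$ and

$$u-\beta A(p\circ u)=g+a\mathbf 1,\tag{6}$$

then pairing with the entrywise product $p\circ u$ gives

$$\|u\|_p^2=\sum_ip_iu_ig_i,\qquad\text{hence}\qquad\|u\|_p\le\|g\|_p.\tag{7}$$

The case $g=0$ shows that the linearized equilibrium equations are nonsingular. So $p$ is smooth in $\beta$, by the implicit function theorem.

Let dots denote $\beta$-derivatives, and put $u=\dot p/p$ and $v=\|u\|_p\ge\|\dot p\|_1$. Differentiating $\log p=\beta Ap-H\mathbf 1$ gives (6) with $g=Ap$. Therefore

$$\|\dot s\|_\infty\le v\le1,\qquad-\dot H=\dot p^\top\log p=\beta\,\dot p^\top Ap=\beta v^2.$$

The vector $u$ has $p$-mean zero and differs from $Ap+\beta A\dot p$ by a constant, so $\|u\|_\infty\le2(1+\beta v)$.

A second differentiation shows that $\ddot p/p$ satisfies (6) with $g=u\circ u+2A\dot p$. By (7),

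$$\|\ddot s\|_\infty\le\|\ddot p/p\|_p\le\|u\|_\infty v+2v\le4v+2\beta v^2.$$

Let $I_0=(0,1]$ and $I_j=(2^{j-1},2^j]$. Using $v\le1$ on $I_0$ and $4v\le2/\beta+2\beta v^2$ on the other intervals, we obtain

$$\int_{I_j}\|\ddot s\|_\infty\,d\beta\le4+4\log M.\tag{8}$$

**Step 4 (high temperatures).** Let $\beta_0<\dots<\beta_r$ be the points of the sequence in $I_j$, with $r\ge2$. Put $h_k=\beta_k-\beta_{k-1}$. Let $d_k\in[-1,1]$ be the average slope of $\max_is_i$ on $[\beta_{k-1},\beta_k]$.

For $0<k<r$, the leader at $\beta_k$ trails the maximum by at least $\gamma$ at both neighboring points. Its average slope is therefore at least $d_k+\gamma/h_k$ on the left and at most $d_{k+1}-\gamma/h_{k+1}$ on the right. It follows that

$$\frac\gamma{h_k}+\frac\gamma{h_{k+1}}\le d_{k+1}-d_k+\int_{\beta_{k-1}}^{\beta_{k+1}}\|\ddot s\|_\infty\,d\beta.$$

Sum over $k$, and use (8) and $\sum_k1/h_k\ge r^2/2^j$. This gives $r^2\le2^j(10+8\log M)/\gamma$, which also holds for $r\le1$.

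The intervals with $2^j\le2/\gamma$ cover $\beta\le1/\gamma$. Summing the geometric series bounds the number of points in this range by $O(\sqrt{\log M}/\gamma)$. Adding Steps 1 and 2 completes the proof. □

## D LEADER CHANGES: THE LOWER BOUND

**Proposition 2.** *There is a constant $C_0$ with the following property. Let $K,T\ge2$ be integers such that $\Lambda=\log K$ satisfies $C_0\log T\le\Lambda\le T^{3/4}$. Then, in some tournament on at most $K^9$ models, two models exchange first place $T$ times with leads of at least $c\sqrt{\Lambda\log(\Lambda/\log T)}/T$.*

We construct lotteries $x_k$ and target scores $z_k$, for $0\le k\le T$, whose increments are mutually orthogonal. Orthogonality will give an explicit antisymmetric matrix that realizes the scores. Write $\Delta a_k=a_k-a_{k-1}$.

*Proof.* **Step 1 (parameters).** Set

$$R=(\Lambda/\log T)^{1/20},\qquad L=\log R,\qquad t_k=R^{1-k/T},\qquad\kappa=e^{L/T}-1,$$

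$$\delta^2=\frac{\Lambda\kappa}{64T},\qquad J=\frac\Lambda R,\qquad\eta=\frac{\delta^2}J,\qquad D=\frac T{R^2},\qquad\theta=1-\frac1D.$$

The $t_k$ are the temperatures before a final rescaling. Taking $C_0$ large makes $R$, $T$ and $D$ as large as needed. We have

$$\kappa\asymp L/T,\qquad\delta^2\asymp\Lambda L/T^2,\qquad\eta\asymp RL/T^2,\qquad1/T\le\kappa\le\delta.$$

For any sequence $a$,

$$\Delta(ta)_l=t_l(\Delta a_l-\kappa a_{l-1}).\tag{9}$$

Let $n\in(T,2T]$ be a power of two. Take $T$ distinct nonconstant rows of the Sylvester–Hadamard matrix of order $n$, and multiply each by an independent random sign. The resulting vectors $\chi_1,\dots,\chi_T\in\{\pm1\}^n$ are orthogonal to each other and to $\mathbf 1$. By Hoeffding's inequality and a union bound, we can fix the signs so that all partial sums $S_k=\sum_{j\le k}\chi_j$ satisfy

$$\delta\|S_k\|_\infty\le\rho:=\delta\sqrt{2T\log(4nT)}.$$

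Since $\rho^2=O(T^{-1/4}\log^2T)$ and $R^6\le T^{0.225}$, we have $\delta\le\rho\le R^{-3}$.

**Step 2 (lotteries).** Each $x_k$ has four blocks, each of total mass $1/4$.

- *Signal:* two models with masses $(1\pm(-1)^k\delta)/8$.
- *Entropy source:* one model with mass $y_k=(1+k/T)/16$, and $K$ fillers sharing $1/4-y_k$ equally.
- *Clock:* $n$ models with mass vector $(\mathbf 1+\delta S_k)/(4n)$.
- *Guards:* models $g^+$ and $g^-$ for $g\in[T]$, and one reservoir holding the rest of the block's mass.

The guard masses depend on a matrix $m\in\mathbb R^{T\times T}$:

$$x_k(g^+)=\sum_{g\le j\le k}m_{jg},\qquad x_k(g^-)=\sum_{k<j<g}m_{jg}.$$

We will choose $m$ in the cube

$$\mathcal C=\Big\{m:\|m-m^0\|_{\max}\le\frac\eta{4R^2}\Big\},\qquad m^0_{kl}=\eta\Big(4\theta^{|k-l|}-(-1)^{k+l}-\tfrac14\mathbf 1_{k=l}\Big).$$

On $\mathcal C$ we have $|m_{kl}|\le6\eta$. Consider a guard mass that is a sum of $d\ge1$ terms. Its geometric part lies between $2\eta\min(d,D)$ and $4\eta\min(d,D)$. The alternating and diagonal parts total at most $5\eta/4$ in absolute value. The deviation from $m^0$ contributes at most $\eta d/(4R^2)\le\eta\min(d,D)/4$. Hence

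$$\tfrac12\eta\min(d,D)\le x_k(g^\pm)\le6\eta\min(d,D).\tag{10}$$

The total guard mass is $O(T\eta D)=O(L/R)\le1/8$. Thus $x_k$ is a lottery on at most $2K$ models, and the reservoir's mass lies in $[1/8,1/4]$.

**Step 3 (target scores).** For every model other than the guards $g^\pm$, put $z_k(i)=t_k\log x_k(i)$. For a guard, put

$$z_k(i)=t_k\log\big(x_k(i)+T^{-6}\big)-\pi_k(i),$$

with penalties

$$\pi_k(g^+)=\mathbf 1_{k<g}\,J\Big(t_g+\frac1D\sum_{k<l<g}t_l\Big),\qquad\pi_k(g^-)=\mathbf 1_{k\ge g}\,J\Big(t_g+\frac1D\sum_{g<l\le k}t_l\Big).$$

Penalties are nonnegative and vanish on guards of positive mass. Consequently

$$z_k\le0,\qquad e^{z_k/t_k}\ge x_k,\qquad\sum_ie^{z_k(i)/t_k}\le1+2T^{-5}.\tag{11}$$

**Step 4 (inner products of increments).** We compute $\Delta x_k^\top\Delta z_l/t_l$ for $k,l\in[T]$, uniformly over $m\in\mathcal C$. Since $\Delta x_k$ sums to zero on each block, terms of $z_l$ that are constant on a block contribute nothing.

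*Signal.* The first model's mass changes by $(-1)^k\delta/4$. By (9), the score gap changes by $t_l(-1)^l(2+\kappa)\log\frac{1+\delta}{1-\delta}$. The contribution is $\delta^2\big((-1)^{k+l}+O(\delta)\big)$.

*Entropy source.* Here $\Delta y_k=1/(16T)$, and the score gap between the single model and a filler is $t_l\big(\Lambda+\log\frac{y_l}{1/4-y_l}\big)$. Its increment is $-t_l\kappa(\Lambda+O(1))$. The contribution is $\delta^2\big(-4+O(1/\Lambda)\big)$.

*Clock.* Here $\Delta x_k=\delta\chi_k/(4n)$. Up to a constant on the block, $\Delta z_l=t_l\big(\delta\chi_l+O(\delta\rho)\big)$ entrywise. By orthogonality, the contribution is $\delta^2\big(\frac14\mathbf 1_{k=l}+O(\rho)\big)$.

*Logarithmic part of the guards.* By (9) and (10),

$$\frac1{t_l}\Big|\Delta\big(t\log(x(g^\pm)+T^{-6})\big)_l\Big|=O\Big(\kappa\log T+\mathbf 1_{|l-g|\le1}\log T+\frac1{1+|l-g|}+\frac1D\Big).\tag{12}$$

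Summing the right side over $g$, or over $l$, gives $O(L\log T+R^2)$. Guard masses change by at most $6\eta=6\delta^2R/\Lambda$ per step. Since $\Lambda=R^{20}\log T$, the contribution is $O(\delta^2R^{-3})$.

*Reservoir.* Both $\Delta x_k$ and $\Delta z_l/t_l$ are $O(RL/T)$. The contribution is $O(\delta^2R^2L/\Lambda)=O(\delta^2R^{-3})$.

*Penalties.* The increments are

$$\Delta x_k(g^+)=m_{kg}\mathbf 1_{k\ge g},\qquad-\Delta\pi_l(g^+)=Jt_l\big(\mathbf 1_{l=g}+\mathbf 1_{l<g}/D\big),$$

$$\Delta x_k(g^-)=-m_{kg}\mathbf 1_{k<g},\qquad-\Delta\pi_l(g^-)=-Jt_l\big(\mathbf 1_{l=g}+\mathbf 1_{l>g}/D\big).$$

The contribution is exactly $J(Um)_{kl}$, where $U$ is the linear map

$$(Um)_{kl}=m_{kl}+\frac1D\sum_{l<g\le k}m_{kg}+\frac1D\sum_{k<g<l}m_{kg}.$$

The identity $\theta^d+D^{-1}\sum_{0\le i<d}\theta^i=1$ gives

$$J(Um^0)_{kl}=\delta^2\Big(4-(-1)^{k+l}-\tfrac14\mathbf 1_{k=l}+O(1/D)\Big).$$

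This cancels the main terms of the first three blocks. Adding all contributions,

$$\Delta x_k^\top\Delta z_l=Jt_l\big(U(m-m^0)+\eta E(m)\big)_{kl},\tag{13}$$

where $E$ is continuous on $\mathcal C$ and $\|E(m)\|_{\max}=O(R^{-3})$.

**Step 5 (exact orthogonality).** The map $U$ is invertible, with $\|U^{-1}b\|_{\max}\le2\|b\|_{\max}$. To see this, let $b=Um$, fix $k$, and put $a_l=b_{kl}-m_{kl}$. Then $a_k=a_{k+1}=0$. Moving outward from these indices,

$$a_{l-1}=\theta a_l+b_{kl}/D\quad(l\le k),\qquad a_{l+1}=\theta a_l+b_{kl}/D\quad(l>k).$$

These are convex combinations, so $|a_l|\le\|b\|_{\max}$ and $|m_{kl}|\le2\|b\|_{\max}$.

For large $R$, the continuous map $m\mapsto m^0-\eta U^{-1}E(m)$ therefore sends $\mathcal C$ into itself. Choose a fixed point by Brouwer's theorem. By (13),

$$\Delta x_k^\top\Delta z_l=0\qquad\text{for all }k,l\in[T].\tag{14}$$

**Step 6 (the matrix).** Let $\phi_k$ equal $4\chi_k/\delta$ on the clock and zero elsewhere. Then $\phi_k^\top\Delta x_l=\mathbf 1_{k=l}$ and $\phi_k^\top x_0=0$. Define

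$$B_0=\sum_{k=1}^T\big(\Delta z_k\phi_k^\top-\phi_k\Delta z_k^\top\big),\qquad b=z_0-B_0x_0,\qquad B=B_0+b\mathbf 1^\top-\mathbf 1b^\top.$$

By (14), $B_0\Delta x_l=\Delta z_l$. Hence $Bx_k=z_k+c_k\mathbf 1$ for some scalar $c_k$. Antisymmetry gives $c_k=-x_k^\top z_k$, so (11) yields

$$0\le c_k\le t_kH(x_k)\le2t_k\Lambda.\tag{15}$$

We claim that $\|B\|_{\max}=O(\Lambda/\delta)$. For any interval $I\subseteq[T]$, summation by parts gives

$$\Big\|\sum_{l\in I}t_l\chi_l\Big\|_\infty\le2R\rho/\delta.\tag{16}$$

Each coordinate sequence $z_k(i)$ is a sum of parts of two kinds.

- The fillers' term $-t_k\Lambda$ and the sums inside the penalties have increments $a\,t_l\mathbf 1_{l\in I}$ for an interval $I$. Here $|a|\le\max(\Lambda\kappa,J/D)\le\Lambda R\delta$. By (16), such a part contributes at most $2\Lambda R^2\rho=O(\Lambda)$ to $\|\sum_l\Delta z_l(i)\chi_l\|_\infty$.
- Everything else has total variation $O(\Lambda)$. The variation is $O(R(T\delta+\log T))$ for signal and clock models, $O(R)$ for the rest of the entropy source, and $O(R^2L)$ for the reservoir. For a guard, the penalty jump is $Jt_g\le\Lambda$, and (12) bounds the variation of the logarithmic part by $O(R(L\log T+R^2))$.

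Thus $\|\sum_l\Delta z_l(i)\chi_l\|_\infty=O(\Lambda)$ for every $i$, and $\|B_0\|_{\max}=O(\Lambda/\delta)$. Also $\|z_0\|_\infty=O(\Lambda R^2)=O(\Lambda/\delta)$. This proves the claim.

**Step 7 (the two leaders).** Let $f$ be $+1$ and $-1$ on the two signal models and zero elsewhere, and let $\psi=t_0\mathbf 1+\sum_l\Delta t_l\,\phi_l$. Then

$$f^\top x_k=(-1)^k\delta/4,\qquad\psi^\top x_k=t_k.$$

Since $\Delta t_l=-\kappa t_l$ and $\kappa\le\delta$, (16) gives $\|\psi\|_\infty=O(1/\delta)$.

Replace each model by $K^7$ exact copies. Add two challengers that tie each other and have margins $4\Lambda\psi_i\pm\Lambda f_i/\delta$ against each copy of model $i$. The resulting matrix $B'$ has at most $K^9$ rows, and its entries are $O(\Lambda/\delta)$.

Let $\tilde x_k$ spread $x_k$ equally over the copies. Against $\tilde x_k$, the challengers score

$$4t_k\Lambda\pm(-1)^k\Lambda/4.$$

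Every other model scores at most $2t_k\Lambda$, by (11) and (15).

Apply Lemma 1 to $\tilde x_k$ with $a=c_k+7t_k\Lambda$. By (11), the weights of the copies dominate $\tilde x_k$ and sum to at most $1+2T^{-5}$. Each challenger has weight at most $K^{-2}\le T^{-5}$. Hence

$$\|p^{t_k}(B')-\tilde x_k\|_1=O(T^{-5/2}).$$

The true scores therefore differ from those above by $O(\Lambda T^{-5/2}/\delta)=O(\Lambda T^{-3/2})$. The challengers alternate in first place with leads of at least $\Lambda/3$.

Finally, divide $B'$ and the temperatures by $\|B'\|_{\max}$. The leads are then at least a constant times $\delta$, and $\delta\asymp\sqrt{\Lambda\log(\Lambda/\log T)}/T$. □

*Proof of Theorem 2(ii).* Set

$$K=\lfloor M^{1/9}\rfloor,\qquad\ell=\log\frac{\log M}{\log(1/\gamma)},\qquad T=\big\lfloor c_1\sqrt{\Lambda\ell}/\gamma\big\rfloor,$$

where $\Lambda=\log K$ and $c_1$ is a small constant. For small $\gamma$, we have $\frac1{10}\log M\le\Lambda\le1/\gamma$ and $\Lambda^{4/3}\le T\le\gamma^{-2}$. It follows that $\Lambda/\log T\ge e^\ell/20$. If the constant $C$ in $M\ge\gamma^{-C}$ is large, this ratio exceeds $C_0$ and its logarithm is at least $\ell/2$. Proposition 2 then gives $T$ leader changes, with leads of at least $\gamma$ when $c_1$ is small. □

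## E EXPONENTIALLY MANY LEADER CHANGES

*Proof of Theorem 3(ii) and (iii).* We work on the temperature interval $I=[3.85,3.95]$ and rescale at the end. We build an antisymmetric matrix $B$ and a vector $f$ while maintaining:

$(\ast)$ Rows 1 and 2 of $B$ are equal, $f_1=f_2$, and models 1 and 2 strictly outrank all others throughout $I$.

Write $h(\tau)=f^\top p^\tau(B)$. We first make $h$ change sign many times, then turn its sign into the identity of the leader.

**Step 1 (three models).** Let models 1 and 2 tie and both beat model 3 by margin 1. Then $p_3^\tau=1/(1+2e^{1/\tau})$ is strictly monotone. Choose $f\in\operatorname{span}\{\mathbf 1,e_3\}$ so that $h$ maps $I$ onto $[-2,2]$.

**Step 2 (doubling with one entrant).** Suppose that $h<3$ on $I$, and that $h$ is alternately above $1$ and below $-1$ at $r+1$ marked temperatures. Insert a model $u$ with margins $\lambda(f_i-4)$. Its score against the old equilibrium is below $-\lambda$. By (4), the new equilibrium $p'$ tends to $(p,0)$ uniformly on $I$ as $\lambda\to\infty$.

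Put $f'=(4f,0)+2\cdot\mathbf 1-e^\lambda e_u$. By (1), uniformly on $I$,

$$h'(\tau):=f'^\top p'=4h+2+o(1)-\exp\Big(\frac\lambda\tau\big(h-4+\tau+o(1)\big)\Big).$$

Since $4-\tau\in[0.05,0.15]$, the exponential tends uniformly to $0$ where $h\le0$ and to $\infty$ where $h\ge0.2$. For large $\lambda$ we conclude that:

- $h'<3$ on $I$;
- $h'<-1$ at every marked temperature;
- $h'>1$ at a zero of $h$ between each two consecutive marked temperatures.

The hypothesis now holds with $2r$ in place of $r$, and $(\ast)$ persists. With $M$ models we obtain $2^{M-3}$ sign changes.

**Step 3 (doubling with three losers).** For part (iii), use the following step instead. Suppose that $h$ has strictly alternating signs at $r+1$ marked temperatures. Fix $\lambda$ so large that $2\cosh(\lambda h/\tau)>3$ at all of them.

Insert mutually tied models $u_+,u_0,u_-$ with margin vectors $\lambda f-\mu\mathbf 1$, $-\mu\mathbf 1$ and $-\lambda f-\mu\mathbf 1$. For large $\mu$, they lose to every incumbent. By (4), $p'\to(p,0)$ uniformly as $\mu\to\infty$. With $f'=e_{u_+}+e_{u_-}-3e_{u_0}$,

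$$h'=p'_{u_0}\Big(2\cosh\frac{\lambda(h+o(1))}\tau-3\Big).$$

For large $\mu$, this is positive at the marked temperatures and negative at the zeros of $h$ between them. The number of sign changes doubles, and $(\ast)$ persists. With $M$ models we obtain $2^{M/3-1}$ sign changes.

**Step 4 (separate the top two).** In either construction, let $d=e_1-e_2$ and

$$B_\varepsilon=B+\varepsilon(df^\top-fd^\top).$$

By $(\ast)$, $d^\top B=0$ and $d^\top f=0$. The new scores therefore satisfy

$$s_1-s_2=2\varepsilon f^\top p^\tau(B_\varepsilon).$$

For small $\varepsilon>0$, continuity shows that this gap has the sign of $h$ at each marked temperature, while models 1 and 2 remain above all others. They therefore alternate in first place.

In the construction of Step 3, order the groups as $\{1,2\}$, $\{3\}$, and then the inserted triples. Every model strictly beats all models in later groups, and a small $\varepsilon$ preserves this. Break any remaining ties within groups transitively, using margins small enough to preserve the leaders at the marked temperatures. The majority relation is then a strict linear order headed by model 1 or model 2.

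Rescaling the matrix and the temperatures completes both proofs. □
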